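\documentclass[a4paper,aps,amsmath,amssymb,10pt]{revtex4}
\usepackage{bm,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}
\title{Reunion probabilities of $N$ partially vicious walkers:\\ a transition of order $7/2$ and the onset of the Tracy--Widom law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the large-$N$ behavior of the maximal height of $N$ Brownian excursions that repel through a delta interaction of strength $c$. Its distribution function is the reunion probability of a Lieb--Liniger gas between absorbing walls. The coupling may depend on $N$, provided that it stays bounded away from zero and grows at most polynomially. At fixed $c$ the picture known for vicious walkers fails: the height is asymptotic to $(24cN/\pi^2)^{1/3}$, its fluctuations follow the Gumbel law, and the third-order Douglas--Kazakov transition is replaced by a transition of order $7/2$. The GOE Tracy--Widom law is the limit if and only if $c/N^{1/8}\to\infty$. When $c/N^{1/8}\to\lambda\in(0,\infty)$, the limiting distribution is
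\begin{equation*}
\mathcal F_\gamma(s)=\det\Big(1-\Ai(s+x+x')-e^{-\gamma x}\Ai(s-x+x')\Big)_{L^2(0,\infty)},\qquad \gamma^9=\frac{64\lambda^8}{3\pi^4}.
\end{equation*}
\end{abstract}
\maketitle

\section{Introduction}
Random walkers that are forbidden to meet have a habit of turning up far from where they were introduced. If $N$ of them leave a wall together and return to it together, the law of their maximal height is a partition function of Yang--Mills theory on the sphere \cite{FMS}. For large $N$ the height is of order $\sqrt N$, and its large deviations show the third-order transition of Douglas and Kazakov \cite{DK,SMCF}. Its typical fluctuations follow the Tracy--Widom law $F_{\rm GOE}$ of random matrix theory, as proved by Liechty \cite{Liechty}. This pairing of a third-order transition with a Tracy--Widom law is found in many other systems \cite{MS}.

P\'erez Castillo and Dupic \cite{PD} allowed the walkers to cross, at a cost $c$ which interpolates between independent and vicious walkers. They wrote the reunion probability $F_N(L)$ as a sum over the Bethe states of a Lieb--Liniger gas, using a norm formula that van Diejen has since proved \cite{vD}. They left open the typical and large fluctuations for large $N$, and pointed out the obstacle: the quasi-momenta are tied together by the Bethe equations.

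We solve this problem for absorbing walls, the case in which $F_N$ is the law of a maximal height. Throughout, $c$ is bounded below and grows at most polynomially in $N$. Theorem \ref{thm:typ} gives the typical fluctuations. They are Gumbel for $c\ll N^{1/8}$, which includes every fixed $c$, and Tracy--Widom for $c\gg N^{1/8}$. In between they follow the law $\mathcal F_\gamma$ displayed above. Theorem \ref{thm:ld} gives both large deviation tails for $c\ll\sqrt N$, and shows that the transition then has order $7/2$. In particular, for $N^{1/8}\ll c\ll\sqrt N$ the Tracy--Widom law holds although the transition is not of third order.

The closest earlier work on interacting particles is by St\'ephan \cite{Stephan}, who argued semiclassically that Tracy--Widom statistics survive at the edge of a trapped Lieb--Liniger gas. Johansson \cite{Joh07} found a different interpolation, between the Gumbel and GUE laws, in a determinantal model. Transitions of fractional order have been predicted by optimal fluctuation methods for the KPZ equation on a ring and for a single constrained excursion \cite{SMS,SM}. Here we work directly with the Bethe sum. We expand it in the number of walkers reflected at $L$, and evaluate the terms in a continuous Coulomb gas that is free of the Bethe constraint.

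Sect.~\ref{MD} defines the model and its scales. Sect.~\ref{BW} derives the expansion, and sect.~\ref{CG} analyzes the Coulomb gas. The two theorems are stated and proved in sect.~\ref{RP}. We close with some open questions.

\section{Model definitions}\label{MD}
We use the normalization of model I in \cite{PD}. The Hamiltonian is $-\sum_j\partial_j^2+2c\sum_{i<j}\delta(x_i-x_j)$. In the sector $0<x_1<\dots<x_N<L$ it is the free Hamiltonian with boundary conditions
\be\label{bc}
(\partial_{j+1}-\partial_j-c)\Psi\big|_{x_{j+1}=x_j}=0,\qquad \Psi|_{x_1=0}=0,\qquad \Psi|_{x_N=L}=0 .
\ee
Let $G_L(\bm x,\bm x';\tau)$ be its heat kernel. For $\bm x$ in the open sector, the reunion probability is
\[
F_N(L)=\lim_{\epsilon\to0}\frac{G_L(\epsilon\bm x,\epsilon\bm x;1)}{G_\infty(\epsilon\bm x,\epsilon\bm x;1)} .
\]
It is the probability that no excursion rises above $L$. We write $F_N^{\rm R}$ for the same ratio when the wall at $L$ is reflecting. By the usual comparison of heat kernels, $F_N$ is nondecreasing and $0\le F_N\le\min(1,F_N^{\rm R})$.

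\subsection{Range of couplings and notation}
We assume everywhere that $c=c_N$ satisfies
\be\label{range}
A^{-1}\le c\le N^A
\ee
for some fixed $A\ge1$. In all estimates $N$ is large. The constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $A$ and on parameters declared to be fixed. We put $\Lambda=\log N$ and $t=\Lambda^7$, and write $P_h(x)=h/(\pi(x^2+h^2))$ for the Poisson kernel. All two-body factors are built from
\[
y(q)=\frac q{q+ic},\qquad p(q)=y(q)y(-q)=\frac{q^2}{q^2+c^2},\qquad S(q)=\frac{y(q)}{y(-q)}=\frac{q-ic}{q+ic},\qquad W=-\log p .
\]
Both $y$ and $S$ are holomorphic and bounded by $1$ in the upper half-plane. For real $x$, the function $-\log|y(q-x)|$ is the Green function of the half-plane $\Omega=\{\im q>-c/2\}$. The potential of a measure $\sigma$ on $\RR$ is
\[
U_\sigma(q)=-2\int\log|y(q-x)|\,d\sigma(x).
\]
It equals $W*\sigma$ on $\RR$ and $P_h*W*\sigma$ on $\RR+ih$, for $h>0$. The Fourier transform of $W$ is $\widehat W(\xi)=2\pi(1-e^{-c|\xi|})/|\xi|$, so $\int W=2\pi c$.

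\subsection{The scales of the maximal height}
Let $\rho$ be the positive measure of mass $2N$ that minimizes $\int x^2d\rho+\frac12\int U_\rho\,d\rho$. Put
\[
U=U_\rho,\qquad \mu=U(0),\qquad \Theta(x)=x^2+U(x)-\mu .
\]
Lemma \ref{lem:eq} shows that the support of $\rho$ is an interval $[-a,a]$, on which $\Theta$ vanishes. The centering, the inverse width and the effective coupling of the maximal height are $L_N$, $\eta$ and $\gamma_N$, where
\be\label{scales}
L_N=\frac1\pi\int_0^\infty\frac{U(0)-U(x)}{x^2}\,dx,\qquad
\frac1{\eta^3}=\frac6\pi\int_a^\infty\frac{\Theta(x)}{x^4}\,dx,\qquad \gamma_N=\frac c\eta .
\ee

\section{Bethe's wave-functions and the sum over reflections}\label{BW}
For $\bm k\in\RR^M$ and $0\le M\le N$, define
\[
w_M(\bm k)=\prod_{j}k_j^2e^{-k_j^2}\prod_{i<j}p(k_i-k_j)\,p(k_i+k_j),\qquad
\av f_M=\frac{N!}{M!}\,\frac{\int_{\RR^M}f\,w_M}{\int_{\RR^N}w_N}.
\]
Only $\av\cdot_N$ is normalized. With $\vartheta(x)=2\arctan(x/c)$, the Bethe equations are $E_j=1$, where
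\[
E_j=e^{2iLk_j}\prod_{l\ne j}S(k_j-k_l)S(k_j+k_l)=e^{i\Phi_j},\qquad
\Phi_j(\bm k)=2Lk_j+\sum_{l\neq j}\big(\vartheta(k_j-k_l)+\vartheta(k_j+k_l)\big).
\]
The Jacobian $\Phi'$ is symmetric. Each diagonal entry exceeds the sum of the moduli of the other entries in its row by at least $2L$. Hence $\Phi$ is a diffeomorphism of $\RR^N$, and it commutes with the group $\mathcal W$ of signed permutations. For $\bm I\in\mathbb Z^N$ we put $\bm k^{\bm I}=\Phi^{-1}(2\pi\bm I)$.

The second expression below is the formula of \cite{PD}. Poisson summation along $\Phi$ appears in \cite{MNS,vD}, and an integral formula for $G_\infty$ in \cite{TW}. We include a direct proof, which also fixes the normalization.

\begin{proposition}\label{prop:bethe}
With $E^{\bm m}=\prod_jE_j^{m_j}$,
\be\label{bethe}
F_N(L)=\sum_{\bm m\in\mathbb Z^N}\av{E^{\bm m}}_N=\frac{(2\pi)^N}{\int w_N}\sum_{\bm I\in\mathbb Z^N}\frac{w_N(\bm k^{\bm I})}{\det\Phi'(\bm k^{\bm I})}.
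\ee
Replacing each $E_j$ by $-E_j$ in the first sum gives $F_N^{\rm R}(L)$.
\end{proposition}

\begin{proof}
Gaudin's wave-function \cite{Gaudin} is
\[
\Psi_{\bm k}(\bm x)=\sum_{w\in\mathcal W}\mathcal A(w\bm k)e^{iw\bm k\cdot\bm x},\qquad
\mathcal A(\bm k)=\prod_j\frac1{k_j}\prod_{i<j}\Big(1-\frac{ic}{k_j-k_i}\Big)\Big(1-\frac{ic}{k_j+k_i}\Big).
\]
It satisfies the first two conditions in \eqref{bc}. We claim that
\be\label{images}
G_L(\bm x,\bm x';\tau)=\sum_{\bm m}\int\frac{d\bm k}{(2\pi)^N}\,e^{-\tau|\bm k|^2}E^{\bm m}\,\frac{\Psi_{\bm k}(\bm x)}{\mathcal A(\bm k)}\,e^{-i\bm k\cdot\bm x'},
\ee
and that $G_\infty$ is the term $\bm m=0$.

Expanding $\Psi_{\bm k}$ gives one integral for each image $\tilde{\bm x}=w^{-1}\bm x+2L\bm m$. Its integrand is
\[
\pm e^{-\tau|\bm k|^2+i\bm k\cdot(\tilde{\bm x}-\bm x')}\prod_\alpha S(\alpha\cdot\bm k)^{n_\alpha},\qquad n_\alpha=\lfloor\alpha\cdot\tilde{\bm x}/2L\rfloor,
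\]
where $\alpha$ runs over the vectors $\bm e_j\pm\bm e_i$ with $i<j$. A nonzero $n_\alpha$ has the sign of $\alpha\cdot(\tilde{\bm x}-\bm x')$. Since $S(k)=1-2c\int_0^\infty e^{-cs+iks}ds$, the integral is the Gaussian kernel integrated against a signed measure of variation at most $3^{\sum|n_\alpha|}$. This measure lives on points $\tilde{\bm x}-\bm x'+\sum s_\alpha\alpha$ with $s_\alpha\,\alpha\cdot(\tilde{\bm x}-\bm x')\ge0$, and these points have norm at least $|\tilde{\bm x}-\bm x'|$. Thus \eqref{images} converges with all derivatives on the closed sector. For $\bm x'$ in the interior, only the identity image survives as $\tau\to0$.

At $x_N=L$, pair the terms of $\Psi_{\bm k}$ that differ by the sign of $(w\bm k)_N$. Each pair contains the factor $1-E_N(w\bm k)^{-1}$, and $E_N(w\bm k)$ is one of the $E_j^{\pm1}$. So the sum over $\bm m$ telescopes to zero. For $\partial_N\Psi_{\bm k}$ the factor is $1+E_N(w\bm k)^{-1}$, which gives the reflecting case. Uniqueness for the heat equation proves \eqref{images}. The same argument applies to $G_\infty$.

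Averaging \eqref{images} over $\mathcal W$ replaces $e^{-i\bm k\cdot\bm x'}$ by $\Psi_{-\bm k}(\bm x')/(|\mathcal W|\mathcal A(-\bm k))$. The sum $\sum_w\mathcal A(w\bm k)(w\bm k\cdot\bm x)^j$ has no poles, by symmetry, so it is a polynomial in $\bm k$ of degree at most $j-N$. It vanishes for $j<N$. For $j=N$ it is a constant, which we compute by letting $\bm k\to\infty$. This gives
\[
\Psi_{\bm k}(\epsilon\bm x)=(i\epsilon)^N|\mathcal W|\,x_1\cdots x_N+O(\epsilon^{N+1}).
\]
Also $e^{-|\bm k|^2}/(\mathcal A(\bm k)\mathcal A(-\bm k))=(-1)^Nw_N$. Comparing the coefficients of $\epsilon^{2N}$ in $G_L$ and $G_\infty$ gives the first equality in \eqref{bethe}. The second is Poisson summation in the variable $\Phi$.
\end{proof}

To a configuration $\bm k\in\RR^M$ we attach
\[
\kappa=\sum_{j}(\delta_{k_j}+\delta_{-k_j}),\qquad Y(q)=\prod_jy(q-k_j)\,y(q+k_j).
\]
Adding a particle at $x\in\RR$ multiplies the weight by $x^2e^{-x^2}Y(x)Y(-x)=x^2e^{-x^2-U_\kappa(x)}$.

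Group the terms of \eqref{bethe} by the number $n$ of nonzero $m_j$. By symmetry we may take $m_1,\dots,m_n\ge1$, at the price of a factor $2^n\binom Nn$. Move $k_1,\dots,k_n$ together to points $q_1,\dots,q_n$ on $\RR+ih$, with $h>0$. Their differences stay real, and $pS^m=y^2S^{m-1}$ is holomorphic in the upper half-plane for $m\ge1$, so no pole is crossed. On the new contour $|E_j|\le e^{-2Lh}$. Summing the geometric series gives $F_N=\sum_{n=0}^NF^{(n)}$, where
\be\label{expansion}
F^{(n)}=\frac1{n!}\int_{(\RR+ih)^n}\prod_j2q_j^2e^{-q_j^2+2iLq_j}dq_j\prod_{i<j}p(q_i-q_j)\,(y^2S)(q_i+q_j)\,\Big\langle\prod_j\frac{Y(q_j)^2}{1-E_j}\Big\rangle_{N-n}.
\ee

\section{The Coulomb gas of quasi-momenta}\label{CG}
The weight $w_M$ is a reflection-symmetric version of Hoppe's matrix model, whose equilibrium problem can be solved with elliptic functions \cite{KKN}. We need estimates that are uniform in $c$, and we obtain them from convexity and the maximum principle.

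\subsection{The equilibrium density}
For $\im q>0$, and with principal logarithms, put
\[
\log Y_0(q)=\int\log y(q-x)\,d\rho(x),\qquad \varphi(q)=i\big(\mu-q^2+2\log Y_0(q)\big),\qquad \varphi_3(q)=2L_Nq-\frac{q^3}{3\eta^3}.
\]
Thus $e^{-q^2}Y_0^2=e^{-\mu-i\varphi}$.

\begin{lemma}\label{lem:eq}
(i) The support of $\rho$ is an interval $[-a,a]$, and $\Theta\ge0$ with equality on $[-a,a]$. The density of $\rho$ is even and concave there. With $\rho_0=\rho(0)$,
\[
N\asymp a^2+a^3/c,\qquad \rho_0\asymp N/a\gtrsim a,\qquad 0\le U\le\mu\lesssim N\log(1+c/a).
\]
In particular $N^{1/3}\lesssim a\lesssim N^{1/2}$.

(ii) We have $L_N\ge a/\pi$ and $\pi a/4\le\eta^3\le\pi a/2$. For $|q|\le a/2$ we have $\varphi=\varphi_3+O(|q|^5/a^3)$. For $x\in\RR$ and $h>0$,
\be\label{descent}
-x^2-2a|x|\le\im\varphi(x+ih)-\im\varphi(ih)\le-\tfrac2\pi\arctan(h/a)\,x^2 .
\ee

(iii) If $c=o(\sqrt N)$, then $c=o(a)$, the function $a^{-2}U(ax)$ tends uniformly to $u_0(x)=(1-x^2)_+$, and
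\[
a^3\sim3\pi cN,\qquad L_N\sim2a/\pi,\qquad \eta^3\sim\pi a/4 .
\]
\end{lemma}

\begin{proof}
(i) The minimizer is unique because $\widehat W>0$, so it is even. It is also a logarithmic equilibrium measure in the real analytic field $x^2+\int\log((x-x')^2+c^2)\,d\rho(x')$. It therefore has compact support and a continuous density, and $x^2+U$ attains its minimum at every point of the support \cite{DKM,ST}. Since $W$ is convex on each half-line, $\Theta''>2$ off the support. This excludes gaps and shows that $\Theta$ is convex. As $U'(\infty)=0$,
\be\label{theta}
\Theta''=2\cdot\mathbf 1_{|x|>a}\,dx+\varpi,
\ee
where $\varpi\ge0$ is even, is carried by $|x|\ge a$, and has $\varpi([a,\infty))=2a$.

The partial fraction expansion of $\coth$ gives
\[
\frac{2\pi}{\widehat W(\xi)}=\frac1c+\frac{|\xi|}2+\frac2c\sum_{l\ge1}\frac{\xi^2}{\xi^2+(2\pi l/c)^2}=\frac1c+\int(1-\cos\xi x)\,\mathsf j(x)\,dx,\qquad \mathsf j\ge0 .
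\]
Apply this multiplier to $U''=\Theta''-2$. On $(-a,a)$ we get $2\pi\rho''=-2/c-\mathsf j*\Theta''<0$. Hence $\rho_0(1-|x|/a)\le\rho(x)\le\rho_0$, and $\rho_0\asymp N/a$. Stationarity under dilations gives
\[
2\int x^2d\rho=\iint\frac{c^2\,d\rho(x)\,d\rho(x')}{(x-x')^2+c^2},
\]
so $Na^2\asymp N^2\min(1,c/a)$. Finally $\mu\le\rho_0\int_{-a}^aW$, and $U\le\mu$ on $\Omega$ by the maximum principle.

(ii) On $\RR$ we have $\im\varphi=-\Theta$, so $\varphi$ continues through $(-a,a)$ as an odd function. Differentiating $\im\varphi(ih)=\mu+h^2-P_h*U(0)$ at $h=0$ gives $\varphi'(0)=2L_N$. The range $0<x<a$ in \eqref{scales} gives $L_N\ge a/\pi$. Next,
\[
\im\varphi''(x+ih)=-P_h*\Theta''(x),\qquad\text{so}\qquad \varphi''(q)=-\frac1\pi\int_{[a,\infty)}\frac{2q\,\Theta''(dx)}{x^2-q^2}.
\]
With \eqref{theta}, the first formula gives \eqref{descent}. The second gives $|\varphi^{(5)}|\lesssim a^{-3}$ on $|q|\le a/2$, and $-\varphi'''(0)\in[4/\pi a,8/\pi a]$. Two integrations by parts show that $-\varphi'''(0)=2/\eta^3$.

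(iii) Part (i) gives $c=o(a)$ and $N\asymp a^3/c$. For $s>0$ we have $U(a+s)\le2Nc^2/s^2\lesssim a^3c/s^2$. Also $U(a)\ge0$ and $\Theta\ge0$ give $a^2\le\mu\le(a+s)^2+U(a+s)$. Taking $s=(a^2c)^{1/3}$ shows that $\mu\sim a^2$. Since $U$ decreases on $[a,\infty)$, it follows that $a^{-2}U(ax)\to u_0$ uniformly and in $L^1$. Now use $\int U=4\pi cN$ and \eqref{scales}.
\end{proof}

\subsection{Rigidity of the potential}
Write $\zeta=\kappa-\rho$ and $X(q)=\int\log y(q-x)\,d\zeta(x)$. Then $e^X=Y/Y_0$ and $\re X=-U_\zeta/2$, and $\overline{X(q)}=X(-\bar q)$ in the upper half-plane.

For any configuration of at most $N$ particles and any real $|x_0|\le N^{A+2}$,
\be\label{markov}
e^{-x_0^2}|Y(x_0)|^2\le N^C\int x^2e^{-x^2}|Y(x)|^2dx .
\ee
Indeed, on an interval of length $N^{-C}$ around $x_0$, the function $e^{-x^2}|Y|^2$ is within a factor $2$ of a polynomial of degree at most $4N$. By Markov's inequality for polynomials, that polynomial exceeds half its maximum on a subinterval of relative length $N^{-C}$.

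Let $\mathcal G$ be the event that $|U_\zeta|\le Ct$ at all points of $\Omega$ at distance at least $e^{-2t}$ from the support of $\kappa$, and that $\int_J|U_\zeta|\le Ct$ for every unit interval $J\subset\RR$. The next argument is related to the weighted polynomial and maximum principle methods of Ameur and Thoma \cite{Ameur,Thoma}.

\begin{lemma}\label{lem:rig}
Suppose that $N/2\le M\le N$, that $(N-M)\log(1+c/a)\le\Lambda^6$, and that $f$ is a real function with $|f|\le\Lambda^6$. Under the probability density proportional to $w_M\,e^{-\sum f(k_j)}$, the event $\mathcal G$ has probability at least $1-e^{-t/2}$.
\end{lemma}

\begin{proof}
Let $U_j$ be the potential of $\kappa$ with $\pm k_j$ removed, and let $e_j(x)=x^2+U_j(x)$. Averaging over $[0,1]$ shows that $\min e_j\le N^{A+2}$. By \eqref{markov}, the conditional density of $k_j$ is at most $N^Ce^{2\Lambda^6}x^2\exp(\min e_j-e_j(x))$. Since $e_j(x)\ge x^2$, the following holds outside an event of probability $e^{-t/2}$: the points of $\kappa$ are $e^{-t}$-separated, and $e_j(k_j)\le\min e_j+t$ for all $j$. The rest of the proof is deterministic.

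Let $b=\min_{[-a,a]}U_\zeta$. Then $\min e_j\le\mu+b$, so
\[
U_j(k_j)-U(k_j)=e_j(k_j)-\mu-\Theta(k_j)\le b+t .
\]
On the circles of radius $e^{-2t}$ around $\pm k_j$, the two omitted charges contribute $O(t)$, while $U_j$ and $U$ differ by $o(1)$ from their values at the center. Also $(1-M/N)\mu\lesssim\Lambda^6$. Therefore
\[
U_\kappa-\tfrac MNU\le b':=b+Ct\qquad\text{on all the circles.}
\]
The left side is subharmonic outside the discs and vanishes on $\partial\Omega$ and at infinity. If $b'$ were negative, comparison with the harmonic measure of the discs would bound it by a negative multiple of $1/r$ at $q=ir$, as $r\to\infty$. But it is $O(r^{-2})$ there, because $\kappa$ and $\frac MN\rho$ have the same mass. Hence $b'\ge0$, and $U_\zeta\le b'$ outside the discs.

On the other hand, $U_\zeta$ is superharmonic off $[-a,a]$, so $U_\zeta\ge\min(b,0)$ on $\Omega$. If $b$ were positive, $U_\zeta$ would be positive on $\RR$, whereas $\int U_\zeta\,dx=4\pi c(M-N)\le0$. Thus $-Ct\le b\le0$, which proves the pointwise bound. Inside a disc the only extra term is the logarithm of the distance to its center, and its integral is negligible.
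\end{proof}

\subsection{The loop equation}
Unless stated otherwise, the height of the contour is from now on $h=\theta\eta$ with $1\le\theta\le\Lambda$. All estimates are uniform in $\theta$. Put
\[
\beta=\min(1,c/h),\qquad n_0=\Lambda^4/\beta,\qquad R=a^{2/3},\qquad d_0=1/(8A),\qquad \mathcal B=\{h/2\le\im q\le h,\ |\re q|\le h\Lambda^4\}.
\]
Then $n_0=o(N)$ and $n_0\log(1+c/h)\lesssim\Lambda^5$. We take $N-n_0\le M\le N$. An \emph{insertion} is a random variable
\[
T=\exp\sum_i\nu_iX(q_i),\qquad \nu_i\in\RR,\quad\sum_i|\nu_i|\le3n_0,\quad h/2\le\im q_i\le h .
\]
Its modulus is again an insertion, with charges $\nu_i/2$ at $q_i$ and at $-\bar q_i$. Lemma \ref{lem:rig} applies to the weight $w_M|T|$, with $|f|\lesssim\Lambda^5$. It still applies after multiplication by $e^{\nu\re X(q)}$, where $\nu$ is bounded, $q\in\Omega$ and $|\im q|\ge d_0$. Using it for both weights gives
\be\label{rough}
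\av{|T|\,e^{\nu\re X(q)}}_M=e^{O(t)}\av{|T|}_M .
\ee
With $g=y'/y$, associate to $T$ the quantities
\[
\Gamma(T)=\prod_i\Big(\frac{y(2q_i)^{1/2}}{-iq_i}\Big)^{\nu_i}\prod_{i,j}y(q_i+q_j)^{-\nu_i\nu_j/2},\qquad
r(q)=\frac1q-g(2q)+\sum_i\nu_i\,g(q+q_i).
\]
They satisfy $\partial_{q_i}\log\Gamma=-\nu_ir(q_i)$. We compare $\av T_M$ with $\Gamma(T)$ by means of a loop equation, in the manner of \cite{Joh98}.

\begin{lemma}\label{lem:loop}
For every insertion $T$ and every $z\in\mathcal B$, we have $\big|\av{T\,(X'(z)+r(z))}_M\big|\le\Lambda^CR^{-1}\av{|T|}_M$.
\end{lemma}

\begin{proof}
Let $\psi(q)=q(q^2-z^2)^{-1}e^{(z^2-q^2)/R^2}$. It is odd, and on the strip $|\im q|\le d_0$,
\[
|\psi^{(j)}(q)|\le\Lambda^C(h+|q|)^{-1-j}e^{-(\re q)^2/2R^2}\quad(j=0,1),\qquad |r(q)|\lesssim|q|^{-1}+\Lambda^4/h .
\]
For $r$ we used $|g(q)|\le\min(1,c/\im q)/\im q$ when $\im q>0$. Integrating $\sum_j\partial_j(\psi(k_j)Tw_M)$ over $\RR^M$ gives $\av{T\mathcal D}_M=0$, where
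\[
\mathcal D=\iint B\,d\kappa\,d\kappa+2\int\psi(x)\,(r(x)-x)\,d\kappa,\qquad B(x,x')=-\tfrac12\big(\psi(x)-\psi(x')\big)W'(x-x').
\]
Here the diagonal $B(x,x)=\psi'(x)$ supplies the divergence term, and $g(2x)$ in $r$ removes the antidiagonal. The part $\iint B\,d\rho\,d\rho-2\int x\psi\,d\rho=-\int\psi\Theta'd\rho$ vanishes. So $\mathcal D=\mathcal D_1+\mathcal D_2$, with
\[
\mathcal D_1=2\iint B\,d\rho\,d\zeta-2\int x\psi\,d\zeta+2\int\psi r\,d\rho,\qquad
\mathcal D_2=\iint B\,d\zeta\,d\zeta+2\int\psi r\,d\zeta .
\]

We first work on $\mathcal G$. The gradient estimate for harmonic functions gives $|X'(q)|\lesssim t/|\im q|$ when $\im q\ge d_0$ or $\im q=-d_0$. By residues and the evenness of $\zeta$,
\[
\mathcal D_2=\frac1{2\pi i}\oint\psi\,(X'^2+2rX')\,dq=O(\Lambda^C),
\]
where the contour is the boundary of the strip.

Let $\chi$ be a smooth even cutoff on the scale $a$, equal to $1$ on $[-a/4,a/4]$ and supported in $[-a/2,a/2]$. Replacing $\psi$ by $\chi\psi$ in the first two terms of $\mathcal D_1$ costs at most $N^Ce^{-a^2/32R^2}$. Since $\Theta'=0$ on the support of $\chi$, these two terms then add up to $\int(\chi\rho\psi)'U_\zeta\,dx$. By concavity, $|\rho-\rho_0|+|\chi\rho-\rho_0|\lesssim\rho_0|x|/a$ and $|(\chi\rho)'|\lesssim\rho_0/a$. We may therefore replace $\chi\rho$ by $\rho_0$ in this integral, with error $O(\rho_0\Lambda^C/a)$. We may also replace $\rho$ by $\rho_0$ in the third term, with error $O(\rho_0\Lambda^CR/ha)$. Both errors are $O(\rho_0\Lambda^C/R)$. As $U_\zeta(x)=-X(x)-X(-x)$, with boundary values from above, we obtain
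\[
\mathcal D/\rho_0=2\int_{\RR+id_0}\psi\,(X'+r)\,dq+O(\Lambda^C/R).
\]
Move the line up to $\RR+iR$, where $|X'+r|\lesssim t/R$ and $\int|\psi|\lesssim1$. The pole at $z$ gives
\[
\mathcal D/\rho_0=2\pi i\,(X'(z)+r(z))+O(\Lambda^C/R).
\]
Off $\mathcal G$, both $\mathcal D$ and $X'(z)+r(z)$ are $O(N^C)$, so Lemma \ref{lem:rig} completes the proof.
\end{proof}

Now fix $T_0=\prod_{j\le n}|e^{X(q_j)}|^2$, where $0\le n\le n_0$ and the $q_j$ lie anywhere on $\RR+ih$. Define the positive numbers
\[
Q_M(\nu)=\av{T_0e^{\nu X(ih)}}_M\big/\,\Gamma\big(T_0e^{\nu X(ih)}\big).
\]

\begin{lemma}\label{lem:move}
Let $T_1$ consist of a fixed number of fixed charges, of sum $\nu$, located in $\mathcal B$. Uniformly in their positions and in $T_0$,
\[
\av{T_0T_1}_M=Q_M(\nu)\,\Gamma(T_0T_1)\,\big(1+O(a^{-1/4})\big).
\]
\end{lemma}

\begin{proof}
Put $T=T_0T_1$ and move the points of $T_1$ along segments to $ih$. By Lemma \ref{lem:loop}, the derivative of $\av T_M/\Gamma(T)$ in each point is at most $\Lambda^CR^{-1}\av{|T|}_M/|\Gamma(T)|$. The segments have length at most $\Lambda^Ca^{1/3}$. Applying this first to the positive insertion $|T|$ gives $\av{|T|}_M\le2Q_M(\nu)\Gamma(|T|)$ along the whole path. Moreover
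\[
\frac{\Gamma(|T|)}{|\Gamma(T)|}=\prod_{i,j}\Big|\frac{y(q_i+q_j)}{y(q_i-\bar q_j)}\Big|^{\nu_i\nu_j/4}\le\Lambda^C,
\]
because the factors that involve a point of $T_0$ cancel in mirror pairs. Hence $\av T_M/\Gamma(T)$ varies by at most $\Lambda^Ca^{-1/3}Q_M(\nu)$.
\end{proof}

\subsection{Removing one particle}
The loop equation does not compare different values of $M$. For that we use a residue identity, the analogue of the jump relation for orthogonal polynomials \cite{FIK}.

\begin{lemma}\label{lem:const}
For $N-n_0+1\le M\le N$, uniformly in $T_0$,
\[
Q_{M-1}(2)=\frac{e^\mu}{4\pi c}\,Q_M(0)\,(1+o(1)).
\]
\end{lemma}

\begin{proof}
The positive insertion $T_*=T_0e^{X(ih)}$ has unit charges at $2n+1$ points $q_i\in\RR+ih$. Put
\[
\Pi(q)=\prod_iy(q+q_i),\qquad Y_*(q)=e^{(q^2-\mu-i\varphi_3(q))/2},\qquad \chi(q)=e^{-(q/h)^4}\,(q-ic/2)\,\frac{Y_*(q)}{\Pi(q)}.
\]
In the strip $|\im q|\le h/2$, the function $\chi$ is holomorphic and $\log|\Pi|=O(\Lambda^5)$.

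At a point $x=\pm k_j$, the residue of $1/Y$ is $ic/(y(2x)Y_j(x))$, where $Y_j$ omits particle $j$. That particle contributes $x^2e^{-x^2}Y_j(x)Y_j(-x)$ to the weight and $\Pi(x)\Pi(-x)$ to $T_*$. The residue theorem therefore gives the exact identity
\be\label{jump}
\Big(\int_{\RR+ih/2}-\int_{\RR-id_0}\Big)\chi(q)\av{\frac{T_*}{Y(q)}}_Mdq
=4\pi c\int\chi(x)\,x\Big(x+\frac{ic}2\Big)e^{-x^2}\Pi(x)\Pi(-x)\av{T_*Y(-x)}_{M-1}dx .
\ee
We move the last integral to $\RR-ih/2$ and use $e^{-x^2}Y_*(x)=e^{-\mu}/Y_*(-x)$.

For $q\in\mathcal B$, and for $-x\in\mathcal B$, we apply Lemma \ref{lem:move}. There $Y_*/Y_0=1+o(1)$, and
\[
\Gamma(T_*e^{-X(q)})=-i(q+ic/2)\,\Pi(q)\,\Gamma(T_*),\qquad \Gamma(T_*e^{X(-x)})=\frac{\Gamma(T_*)}{ix\,\Pi(-x)}.
\]
Let $\mathcal J=\int_\RR e^{-(x/h)^4}(x^2+c^2/4)\,dx$. The integrals of the modulus of this integrand over $\RR\pm ih/2$ are $O(\mathcal J)$. So these portions of the two sides of \eqref{jump} are, up to factors $1+o(1)$,
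\[
-i\,\Gamma(T_*)\,\mathcal J\,Q_M(0)\qquad\text{and}\qquad -i\,\Gamma(T_*)\,\mathcal J\,4\pi ce^{-\mu}Q_{M-1}(2).
\]

It remains to show that the other portions are negligible. By \eqref{rough},
\[
\av{T_*|e^{-X(q)}|}_M\le e^{Ct}Q_M(0)\Gamma(T_*),\qquad \av{T_*|e^{X(-x)}|}_{M-1}\le e^{Ct}Q_{M-1}(2)\Gamma(T_*)
\]
on the respective lines. Lemma \ref{lem:eq}(ii) gives $|\im(\varphi-\varphi_3)|\lesssim|q|^4/a^2$ for $0<\im q\le h$, that is, $\log|Y_*/Y_0|=o(|q/h|^4)$. Where the real part exceeds $h\Lambda^4$ in modulus, the factor $e^{-(q/h)^4}$ dominates all these losses. On the line $q=x-id_0$ we have $|Y_0(q)|\ge|Y_0(\bar q)|$, and so
\[
|Y_*(q)/Y_0(q)|\le\exp\big(-\im\varphi_3(\bar q)+o(|q/h|^4)\big)\le C\exp\big(-2d_0L_N+x^2/h^2+o(|q/h|^4)\big).
\]
Since $L_N\ge a/\pi\gg t$, this line is negligible too.
\end{proof}

\subsection{Bounds for any number of insertions}
\begin{lemma}\label{lem:bound}
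Let $q_j=x_j+ih$, $1\le j\le n\le N$. Then
\be\label{bound}
\Big\langle\prod_j|q_je^{X(q_j)}|^2\Big\rangle_{N-n}\le\Big(\frac{D_ne^\mu}{\beta h}\Big)^ne^{\sum x_j^2/100h^2}\prod_{i<j}|y(q_i+q_j)\,y(q_i-\bar q_j)|^{-2},
\ee
with $D_n=C$ if $n\le n_0$. With $D_n=N^C$, the bound holds for all $n\le N$ and all $1\le h\le N$.
\end{lemma}

\begin{proof}
For $n\le n_0$ we add the points one at a time. For $q=x+ih$,
\[
\av{T_0|e^{X(q)}|^2}_{M-1}\le2e^{x^2/100h^2}\,Q_{M-1}(2)\,\Gamma(T_0|e^{X(q)}|^2).
\]
If $q\in\mathcal B$, this is Lemma \ref{lem:move}. Otherwise, moving $q$ to $ih$ costs a factor $e^{Ct}|q/h|^2$, by \eqref{rough} and the formula for $\Gamma$, and this is absorbed because $x^2/h^2\ge\Lambda^8$. Lemma \ref{lem:const} then returns us to $Q_M(0)=\av{T_0}_M/\Gamma(T_0)$. The induction starts from $\av1_N=1$. Each point contributes $|q_j|^{-2}y(2ih)^{-1}$ to $\Gamma$, and $c\,y(2ih)\asymp\beta h$. This proves the first assertion.

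For general $n$, write $(\sigma,\sigma')=\int U_\sigma\,d\sigma'$. Let $\sigma$ have density $\sum_j(P_h(x-x_j)+P_h(x+x_j))$. Then
\[
\prod_j|e^{X(q_j)}|^2=e^{-(\sigma,\zeta)/2},\qquad e^{(\sigma,\sigma)/4}\le N^{Cn}\prod_{i<j}|y(q_i+q_j)y(q_i-\bar q_j)|^{-2}.
\]
Take the balayage of $\sigma$ onto $[-a,a]$ in $\Omega$. Restore the lost mass by adding a multiple of the Green equilibrium measure of $[-a,a]$; see \cite{ST} for both notions. The result is an even positive measure $\hat\sigma$ on $[-a,a]$, of mass $2n$. For some constant $b\ge0$ it satisfies $U_{\hat\sigma}\le U_\sigma+b$, with equality on $[-a,a]$. Since $\kappa$ has mass $2(N-n)$,
\[
(\hat\sigma,\zeta)\le(\sigma,\zeta)-2nb,\qquad(\hat\sigma,\hat\sigma)\le(\sigma,\sigma)+4nb .
\]
Adding $n$ real particles $v_1,\dots,v_n$ multiplies the weight by $e^{-\mathcal E}\prod v_j^2$, where
\[
\mathcal E=\sum_j\big(v_j^2+U_\kappa(v_j)\big)+\sum_{i<j}\big(W(v_i-v_j)+W(v_i+v_j)\big).
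\]
Average over independent $v_j$ with law $\hat\sigma/2n$, and use $v^2=\mu-U(v)$ on $[-a,a]$. This gives
\[
\min_{[-a,a]^n}\mathcal E\le n\mu+\tfrac12(\hat\sigma,\zeta)+\tfrac14(\hat\sigma,\hat\sigma)\le n\mu+\tfrac12(\sigma,\zeta)+\tfrac14(\sigma,\sigma).
\]
Applying \eqref{markov} to each $v_j$ in turn, we get
\[
e^{-(\sigma,\zeta)/2}\le N^{Cn}e^{n\mu+(\sigma,\sigma)/4}\int_{\RR^n}e^{-\mathcal E}\prod_jv_j^2\,dv_j .
\]
The $\av\cdot_{N-n}$ average of the last integral is $N!/(N-n)!\le N^n$.
\end{proof}

\begin{lemma}\label{lem:stab}
For all $h>0$ and all real $x_1,\dots,x_n$,
\[
\prod_{i<j}\frac{p(x_i-x_j)}{|y(x_i-x_j+2ih)|^2}\le\exp\Big(Cn-\frac{n\sqrt{n\beta}}C+\sum_j\frac{x_j^2}{10h^2}\Big).
\]
\end{lemma}

\begin{proof}
Put $u_j=x_j/h$, $b=\min(c/h,2)$, $b'=\max(c/h,2)$ and $\epsilon=1/(10+nb)$. Minus the logarithm of the $(i,j)$ factor is at least $V(u_i-u_j)$, where
\[
V(u)=\log\frac{(u^2+b^2)(u^2+b'^2)}{(u^2+\epsilon^2b^2)(u^2+(b+b')^2)}=2\int_0^\infty G(\xi)\cos(\xi u)\,\frac{d\xi}\xi,
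\]
with $G(\xi)=(1-e^{-b\xi})(1-e^{-b'\xi})-(1-e^{-\epsilon b\xi})$. For $\xi\le1$ we have $G\ge b\xi(\xi/3-\epsilon)$. For $\xi\ge1$ we have $G\ge(1-e^{-b\xi})((1-\epsilon)e^{-\epsilon b\xi}-e^{-2\xi})\ge0$. Also $V(0)\le2\log(1/\epsilon)$.

Let $s^2=1+n^{-1}\sum u_j^2$. Then $|\sum_je^{i\xi u_j}|\ge n/2$ for $\xi\le1/s$. Consequently
\[
\sum_{i<j}V(u_i-u_j)+\frac1{10}\sum_ju_j^2\ge\frac{bn^2}{24s^2}+\frac{n(s^2-1)}{10}-n-n\log(10+nb).
\]
Minimize over $s$ and use $b\ge\beta$.
\end{proof}

\section{Reunion probabilities for large $N$}\label{RP}
\subsection{Typical fluctuations}
For $\gamma>0$, let $K_{\gamma,s}$ be the operator on $L^2(0,\infty)$ with kernel
\[
K_{\gamma,s}(x,x')=\Ai(s+x+x')+e^{-\gamma x}\Ai(s-x+x'),
\]
and let $\mathcal F_\gamma(s)=\det(1-K_{\gamma,s})$. For $\gamma=\infty$ we omit the second term. Then $\mathcal F_\infty=F_{\rm GOE}$, by the formula of Ferrari and Spohn \cite{FS}.

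\begin{theorem}\label{thm:typ}
Assume \eqref{range}, and let $L_N$, $\eta$ and $\gamma_N$ be given by \eqref{scales}. Fix $s,z\in\RR$ and let $N\to\infty$.

(a) If $c/N^{1/8}\to\infty$, then $F_N(L_N+s/2\eta)\to F_{\rm GOE}(s)$.

(b) If $c/N^{1/8}\to\lambda\in(0,\infty)$, then $F_N(L_N+s/2\eta)\to\mathcal F_\gamma(s)$, where $\gamma^9=64\lambda^8/3\pi^4$.

(c) If $c/N^{1/8}\to0$, define $\theta_N>0$ by $2\sqrt{\pi\theta_N}\,e^{2\theta_N^3/3}=1/\gamma_N$. Then
\[
F_N\Big(L_N+\frac{\theta_N^2}{2\eta}+\frac z{2\eta\theta_N}\Big)\to\exp(-e^{-z}).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:eq}, $\gamma_N$ tends to $\infty$, $\gamma$ and $0$ in the three cases. Write $L=L_N+s/2\eta$, with $s=\theta_N^2+z/\theta_N$ in case (c). In \eqref{expansion} take $h=\theta\eta$, with $\theta=1$ in cases (a) and (b), and $\theta=\theta_N\lesssim\Lambda^{1/3}$ in case (c).

\emph{A summable bound.} Substitute $e^{-q^2}Y^2=e^{-\mu-i\varphi+2X}$ in \eqref{expansion}. By \eqref{descent} and $\eta^3\ge\pi a/4$,
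\[
|e^{2iLq-i\varphi(q)}|\le\exp\big(-s\theta+\theta^3/3-\theta^3x^2/3h^2+o(1)\big),\qquad q=x+ih .
\]
Apply Lemma \ref{lem:bound}. The factors $|y(q_i+q_j)|^2$ cancel, $|S|\le1$, and Lemma \ref{lem:stab} controls the remaining pair factors. Half of the Gaussian decay absorbs the positive quadratic terms in these two lemmas. For $n>n_0$ we have $\sqrt{n\beta}\ge\Lambda^2$, which absorbs $D_n=N^C$. So, for all $n$, the integrand is at most
\[
\prod_j\frac C{\beta h}\exp\big(-s\theta+\theta^3/3-\theta^3x_j^2/6h^2\big),
\]
and therefore
\be\label{summable}
|F^{(n)}|\le\frac{(C\mathcal I)^n}{n!},\qquad \mathcal I=\beta^{-1}\theta^{-3/2}e^{-s\theta+\theta^3/3}.
\ee
Here $C$ depends only on $A$, and the bound holds for any $1\le\theta\le\Lambda$. With our choices, $\mathcal I$ is bounded in all three cases. We may thus take limits term by term, and under the integrals in the variables $\theta^{3/2}x_j/h$. The same bound lets us replace $1-E_j$ by $1$.

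\emph{The limit of each term.} Fix $n$. Apply Lemma \ref{lem:const} with $T_0=e^{2jX(ih)}$ and $M=N-j$, for $j=0,\dots,n-1$. Then apply Lemma \ref{lem:move} with $T_0=1$. For $q_j\in\mathcal B$ this gives
\[
\Big\langle\prod_je^{2X(q_j)}\Big\rangle_{N-n}=(1+o(1))\prod_j\frac{-e^\mu}{4\pi c\,q_j^2\,y(2q_j)}\prod_{i<j}y(q_i+q_j)^{-4}.
\]
Put $q_j=\eta v_j$ and $p_\gamma(v)=v^2/(v^2+\gamma^2)$. Since $S/y^2=1/p$, we get
\be\label{term}
F^{(n)}=\frac{(-1)^n}{n!}\int_{(\RR+i\theta)^n}\prod_j\frac{dv_j}{2\pi}\Big(\frac1{\gamma_N}+\frac i{2v_j}\Big)e^{i(sv_j+v_j^3/3)}\prod_{i<j}\frac{p_{\gamma_N}(v_i-v_j)}{p_{\gamma_N}(v_i+v_j)}+o(1).
\ee

\emph{Cases (a) and (b).} On a line with $0<\im v<\gamma$,
\[
K_{\gamma,s}(x,x')=\int\frac{dv}{2\pi}\,e^{i(sv+v^3/3)}\big(e^{ivx}+e^{-\gamma x-ivx}\big)e^{ivx'} .
\]
This is an absolutely convergent integral of rank-one operators, so $K_{\gamma,s}$ is trace class. With $u_j=-iv_j$, the $n$th term of its Fredholm series is $(-1)^n/n!$ times the integral, against $\prod_je^{i(sv_j+v_j^3/3)}dv_j/2\pi$, of
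\[
\det\Big[\frac1{u_i+u_j}+\frac1{\gamma+u_i-u_j}\Big]=\det\Big[\frac{2u_i+\gamma}{(u_i+\frac\gamma2)^2-(u_j-\frac\gamma2)^2}\Big]
=\prod_j\Big(\frac1\gamma+\frac1{2u_j}\Big)\prod_{i<j}\frac{p_\gamma(v_i-v_j)}{p_\gamma(v_i+v_j)}.
\]
The last step is Cauchy's determinant formula, and the identity persists as $\gamma\to\infty$. All the lines can be moved together to $\RR+i$. This matches the limit of \eqref{term}.

\emph{Case (c).} Put $v_j=i\theta+\omega_j/\sqrt\theta$. Then $i(sv_j+v_j^3/3)=-\frac23\theta^3-z-\omega_j^2+o(1)$. By the choice of $\theta_N$, each one-body factor in \eqref{term} tends to $e^{-z-\omega_j^2}d\omega_j/\sqrt\pi$. The pair factors tend to $1$ almost everywhere, because $\gamma_N\sqrt\theta\to0$. Hence $F^{(n)}\to(-e^{-z})^n/n!$.
\end{proof}

It is worth looking at the two ends of the range. For fixed $c$ we have $\theta_N^3\sim\frac16\log N$, so the Gumbel fluctuations have size $N^{-1/9}(\log N)^{-1/3}$. At $c=\infty$ the measure $\rho$ is a semicircle with $a=2\sqrt N$, and \eqref{scales} gives $L_N=2\sqrt N$ and $2\eta=2^{4/3}N^{1/6}$. These are the constants of \cite{Liechty}, once we allow for our walkers having variance $2$ per unit time.

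\subsection{The crossover law}
\begin{proposition}\label{prop:law}
For $0<\gamma<\infty$, $\mathcal F_\gamma$ is a continuous distribution function, and no affine change of variable turns it into $F_{\rm GOE}$. Consequently, under \eqref{range}, some centering and scaling of the maximal height converges in law to $F_{\rm GOE}$ if and only if $c/N^{1/8}\to\infty$.
\end{proposition}

\begin{proof}
The operator $K=K_{\gamma,s}$ is continuous in $s$ in trace norm, and tends to $0$ as $s\to\infty$. By Theorem \ref{thm:typ}(b), $\mathcal F_\gamma$ is nondecreasing with values in $[0,1]$. The same proof gives $F_N^{\rm R}\to\det(1+K)$. Since $F_N\le F_N^{\rm R}$, we have $\mathcal F_\gamma(s)^2\le\det(1-K^2)$. We show that this tends to $0$ as $s\to-\infty$.

Write $K=K_1+K_2$ for the two terms of the kernel. Both are contractions, because convolution with $\Ai$ is unitary. Their Hilbert--Schmidt norms satisfy $D:=\|K_1\|_2^2\asymp|s|^{3/2}$ and $\|K_2\|_2^2=O(|s|^{1/2})$. Hence $\|K^2-K_1^2\|_2^2=O(|s|^{1/2})$.

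Now $K_1^2$ is the Airy kernel on $(s,\infty)$, and the number variance $\operatorname{Tr}(K_1^2-K_1^4)$ is $O(\log|s|)$ \cite{Sosh}. So $K_1^2$ has $D+O(\log|s|)$ eigenvalues above $1/2$. The corresponding eigenvectors $f_j$ satisfy $\sum\|(1-K^2)f_j\|^2=O(|s|^{1/2})$. Apply Hadamard's inequality in the eigenbasis of $K_1^2$. For these $f_j$ use the inequality between arithmetic and geometric means. For the other basis vectors use $\|(1-K^2)f\|^2\le\exp(2|(f,K^2f)|+\|K^2f\|^2)$. The result is
\[
\det(1-K^2)^2\le(C/|s|)^{D/2}e^{CD}\to0 .
\]

For the right tail, use \eqref{summable} with $\theta=\sqrt s$ and let $N\to\infty$. The terms with $n\ge2$ are $O(e^{-4s^{3/2}/3})$. As $s\to\infty$, the first term therefore gives
\[
1-\mathcal F_\gamma(s)\sim\frac{\Ai(s)}\gamma+\frac12\int_s^\infty\Ai\asymp s^{-1/4}e^{-2s^{3/2}/3}.
\]
For $\gamma=\infty$ the prefactor is $s^{-3/4}$. No affine change of variable reconciles these two tails, and neither is a Gumbel tail. The last assertion follows from Theorem \ref{thm:typ} and the convergence of types along subsequences.
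\end{proof}

\subsection{Large fluctuations}
Let $|\partial|$ be the Fourier multiplier $|\xi|$. For $\ell>0$, let $\mathcal C_\ell$ be the set of even functions $u\ge0$ on $\RR$ with $\int u=4/3$ and $|\partial|u\le4\ell/\pi$ in the sense of distributions. Put $J(u)=\int(x^2u+u^2/2)\,dx$. For $u\in\mathcal C_\ell$ and $u_0=(1-x^2)_+$,
\be\label{J}
J(u)-J(u_0)=\int(x^2-1)_+\,u\,dx+\tfrac12\|u-u_0\|_2^2 .
\ee
A direct calculation gives $|\partial|u_0=\frac4\pi(1-x\operatorname{artanh}x)$ for $|x|<1$, and $|\partial|u_0<0$ for $|x|>1$. Thus $u_0\in\mathcal C_\ell$ exactly when $\ell\ge1$.

\begin{theorem}\label{thm:ld}
Suppose that $c$ is bounded below by a positive constant and $c=o(\sqrt N)$. Then $a\sim(3\pi cN)^{1/3}$ and $L_N\sim(24cN/\pi^2)^{1/3}$.

(a) For fixed $\ell>1$, let $\alpha>0$ solve $\ell=1+\alpha\arctan\alpha$. Then
\[
-\frac1{a^2}\log\big(1-F_N(\ell L_N)\big)\to\frac2\pi\big(\alpha+(\alpha^2-1)\arctan\alpha\big)>0 .
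\]

(b) For fixed $\ell>0$,
\[
-\frac1{Na^2}\log F_N(\ell L_N)\to\mathcal R(\ell):=\frac34\Big(\inf_{\mathcal C_\ell}J-J(u_0)\Big).
\]

(c) The function $\mathcal R$ vanishes for $\ell\ge1$ and is positive for $\ell<1$. As $\ell\uparrow1$,
\[
\mathcal R(\ell)\sim\frac{96\sqrt3}{35\pi^2}\,(1-\ell)^{7/2}.
\]
\end{theorem}

\begin{proof}[Proof of (a)]
Put $L=\ell L_N$. By Lemma \ref{lem:eq}(iii), $a^{-2}\varphi(aq)$ converges locally uniformly in the upper half-plane. At $q=i\alpha$, the imaginary part of the limit is
\[
1+\alpha^2-P_\alpha*u_0(0)=\tfrac2\pi\big(\alpha+(1+\alpha^2)\arctan\alpha\big).
\]
Its derivative in $\alpha$ is $\frac4\pi(1+\alpha\arctan\alpha)$. Hence $\varphi'(ih)=2L$ has a solution $h\sim\alpha a$, and we use this height in \eqref{expansion}. With $\mathcal S=2Lh-\im\varphi(ih)$, the ratio $\mathcal S/a^2$ tends to the stated limit. The second assertion of Lemma \ref{lem:bound}, together with Lemma \ref{lem:stab} and \eqref{descent}, gives $|F^{(n)}|\le(N^Ce^{-\mathcal S})^n/n!$. It suffices to show that $F^{(1)}=-e^{-\mathcal S+O(t)}$.

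Lemma \ref{lem:const} at height $\eta$ with $T_0=1$, followed by \eqref{rough}, gives $\av{|e^{2X(q)}|}_{N-1}=e^{\mu+O(t)}$ on the whole line $q=x+ih$. By \eqref{descent} we may then discard $|x|>\Lambda^4$. For $|x|\le\Lambda^4$,
\[
2iLq-i\varphi(q)=-\mathcal S-bx^2+o(1),\qquad b=\tfrac i2\varphi''(ih)\asymp1 .
\]
On $\mathcal G$ we also have $X(q)-X(ih)=O(t\Lambda^4/a)$. Applying Lemma \ref{lem:rig} to the two weights $|e^{2X(q)}|w_{N-1}$ and $e^{2X(ih)}w_{N-1}$ gives $\av{e^{2X(q)}}_{N-1}\sim\av{e^{2X(ih)}}_{N-1}>0$. Since $q^2\sim-h^2$ and $E_1=o(1)$, the claim follows.
\end{proof}

\begin{proof}[Proof of (b)]
Write $w_N=e^{-H}\prod k_j^2$, and let $\Sigma(L)$ be the last sum in \eqref{bethe}. The map $\Phi$ is injective, commutes with $\mathcal W$ and has Lipschitz constant at most $N^C$. So a Bethe state has nonzero weight exactly when the $2N$ integers $\pm I_j$ are distinct, and in that case the points of $\kappa$ are $N^{-C}$-separated. Moreover $\log\det\Phi'=O(N\Lambda)$ and $H\ge|\bm k^{\bm I}|^2\ge N^{-C}|\bm I|^2$. Keeping one state for a lower bound, and using $e^{-H/N}$ to sum over $\bm I$ for an upper bound, we get
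\[
\log\Sigma(L)=-(1+o(1))\min_{\bm I}H(\bm k^{\bm I})+O(N\Lambda).
\]
We show that, for $L=\ell L_N$,
\be\label{gammaconv}
\frac1{Na^2}\min_{\bm I}H(\bm k^{\bm I})\to\frac34\inf_{\mathcal C_\ell}J .
\ee
This suffices, since $F_N(L)=F_N(2L_N)\Sigma(L)/\Sigma(2L_N)$ and $F_N(2L_N)\to1$ by (a).

\emph{Lower bound.} Take Bethe states with $H=O(Na^2)$. The measures $u_N=\frac2{3N}\sum_j(\delta_{k_j/a}+\delta_{-k_j/a})$ are tight. Let $u$ be a subsequential limit. The kernel $\log((x^2+c^2)/(x^2+c^2/N^2))$ is at most $W$ and at most $2\Lambda$. Using it in place of $W$, and passing to Fourier transforms, gives
\[
H\ge\frac{3Na^2}4\int x^2du_N+\frac{9N^2}{16}\int\frac{e^{-c|\xi|/Na}-e^{-c|\xi|/a}}{|\xi|}\,|\hat u_N(\xi)|^2d\xi-CN\Lambda .
\]
Since $c/a\to0$ and $a^3\sim3\pi cN$, Fatou's lemma shows that $u\in L^2$ and $\liminf H/Na^2\ge\frac34J(u)$.

To obtain the constraint, let $Z(x)=2Lx+\vartheta*\kappa(x)$. This function is increasing, and its values at the points of $\kappa$ lie within $\pi$ of the distinct numbers $\pm2\pi I_j$. Therefore $2\pi\kappa([x,x'])\le Z(x')-Z(x)+4\pi$. Also $Z'=2L+2\pi P_c*\kappa$. Integrating over the level sets of a smooth, compactly supported $f\ge0$ gives
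\[
3\pi N\int(f-P_{c/a}*f)\,du_N\le2La\int f+2\pi\int|f'| .
\]
Now $(a/c)(f-P_{c/a}*f)\to|\partial|f$ uniformly. Dividing by $a^2$ yields $\int u\,|\partial|f\le\frac{4\ell}\pi\int f$. Thus $u\in\mathcal C_\ell$.

\emph{Upper bound.} Take $u\in\mathcal C_\ell$ with $J(u)<\infty$; a suitable dilate of $u_0$ is an example. Dilate $u$ slightly, preserving its mass, and convolve it with a narrow Gaussian. At an arbitrarily small cost in $J$, we may then assume that $u>0$, that $\hat u$ decays rapidly and that $\sup|\partial|u<4\ell/\pi$. Put $\tilde\rho(x)=\frac{3N}{2a}u(x/a)$ and $\tilde Z=2Lx+\vartheta*\tilde\rho$. Uniformly in $x$,
\[
\tilde Z'(x)-2\pi\tilde\rho(x)=a\big(4\ell/\pi-(|\partial|u)(x/a)+o(1)\big)>0 .
\]
Define $k_j^0\ge0$ by $\int_0^{k_j^0}\tilde\rho=j-1$, and let $I_j=1+\lfloor\tilde Z(k_j^0)/2\pi\rfloor$. These integers are positive and strictly increasing. Since $\vartheta$ has total variation $2\pi$, we have $\Phi_j(\bm k^0)=2\pi I_j+O(1)$. The diagonal dominance of $\Phi'$ then gives $\max_j|k_j^{\bm I}-k_j^0|\lesssim1/a$.

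For the state $\bm k^{\bm I}$, the distribution functions of $\kappa$ and $\tilde\rho$ therefore differ by $O(1+N/a^2)=O(a)$. Its points are $N^{-C}$-separated, so in $H$ we may replace $W$ by $\min(W,C\Lambda)$, which has total variation $O(\Lambda)$. The interaction energy is consequently at most
\[
\tfrac14\int U_{\tilde\rho}\,d\tilde\rho+O(Na\Lambda)\le\tfrac{\pi c}2\int\tilde\rho^2+o(Na^2).
\]
Also $\sum(k_j^0)^2\le\frac12\int x^2\tilde\rho$. Hence $H\le Na^2(\frac34J(u)+o(1))$, which proves \eqref{gammaconv}.
\end{proof}

\begin{proof}[Proof of (c)]
By \eqref{J}, $\mathcal R=0$ for $\ell\ge1$. For small $b>0$, let $f(x)=(b^2-x^2)_+^2/3\pi$. Then
\[
f''=\frac4\pi\Big(x^2-\frac{b^2}3\Big)\ \text{ on }(-b,b),\qquad \big\||\partial|f\big\|_2^2=\|f'\|_2^2=\frac{256\,b^7}{945\pi^2}.
\]
Take $b^2=3(1-\ell)$ and $u\in\mathcal C_\ell\cap L^2$. Testing the constraint against $f$ gives
\[
\|u-u_0\|_2\,\|f'\|_2\ge\int f\,\big(|\partial|u_0-4\ell/\pi\big)=\int f\,\big(-f''+O(b^4)\big)=\|f'\|_2^2+O(b^9).
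\]
By \eqref{J}, $\mathcal R(\ell)\ge(\frac38+o(1))\|f'\|_2^2$.

For the converse, fix a smooth even $\chi\ge0$, supported in $[-\frac12,\frac12]$ and equal to $1$ near $0$. Let $u=u_0-\chi|\partial|f+\epsilon\chi$, with $\epsilon$ chosen to preserve the mass. We have $|\partial|f=O(b^3)$ and $\int|\partial|f=0$. Away from a fixed neighborhood of $0$, the function $|\partial|f$ and its first two derivatives are $O(b^5/x^2)$. It follows that $\epsilon=O(b^5)$, that $u\ge0$ is supported in $[-1,1]$, and that
\[
\big\|u-u_0+|\partial|f\big\|_2=O(b^5),\qquad |\partial|u=|\partial|u_0+f''+O(b^5)\le\frac4\pi\Big(1-\frac{b^2}3\Big)+O(b^5).
\]
So $u\in\mathcal C_\ell$ for some $b$ with $b^2\sim3(1-\ell)$, and \eqref{J} gives the matching upper bound. Finally, $\frac38\|f'\|_2^2=32b^7/315\pi^2$, which is the stated asymptotic form. Since $\mathcal R$ is nonincreasing, it is positive for all $\ell<1$.
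\end{proof}

\section{Summary and future work}
For absorbing walls and $A^{-1}\le c\le N^A$, we have found all the limit laws of the maximal height. For $c=o(\sqrt N)$ we have also found both large deviation tails. The limits $N\to\infty$ and $c\to\infty$ do not commute. Any fixed coupling gives Gumbel fluctuations and a free energy of order $N^{5/3}$ with a singularity of order $7/2$, and the Tracy--Widom law appears only beyond $c\asymp N^{1/8}$.

Several questions remain. We have not treated the periodic model of \cite{PD}, nor a non-absorbing wall at the origin, although the expansion \eqref{expansion} should have analogues there. The left tail of $\mathcal F_\gamma$ also deserves study. Comparing the two theorems suggests that, for large $\gamma$, $-\log\mathcal F_\gamma(s)$ changes from $|s|^3$ to $|s|^{7/2}/\gamma$ as $s\to-\infty$, but we have not proved this. Finally, Bethe sums of the Lieb--Liniger gas occur as partition functions of two-dimensional Yang--Mills--Higgs theory \cite{MNS,GS}. It would be interesting to understand $\mathcal F_\gamma$ as a double scaling limit of that theory.

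\end{document}
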